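# A Nyquist threshold for semiglobal data-driven sliding mode control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliding mode controller computed from noisy data is in general valid only on a bounded region. This paper studies when closed-loop experiments that keep the state bounded can enlarge that region without limit. The plants are discrete-time systems of any order and any number of inputs, with a known controllable linear part, exact state measurements, a matched unknown nonlinearity and matched worst-case bounded disturbances. The nonlinearity is known only to be band-limited in the state and to grow at most like $|x|^b$, $b>1$. An explicit number $\kappa$, equal to bandwidth times disturbance bound for a scalar plant, gives the threshold. If $b\kappa<\pi/2$ and the initial data are accurate enough on one sufficiently large cube, an experiment of length polynomial in $R$ yields a static sliding mode controller valid up to radius $R$, with an ultimate bound independent of $R$. If $b\kappa>\pi/2$, the attainable radius is bounded, however small the initial uncertainty ball is. The case of equality is left open. For finite dictionaries of exponential polynomials the growth restriction disappears, and a sharp condition on the frequencies remains.

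## 1 Introduction

Direct data-driven design computes a controller from a finite record of the plant (De Persis & Tesi, 2020). For nonlinear plants, the record can be used to cancel the nonlinearity (De Persis et al., 2023). Disturbances make the cancellation inexact, and the resulting guarantees are regional.

Lan et al. (2024) add a sliding mode control (SMC) term with the aim of a global guarantee. Their reaching theorem needs a constant bound on a lumped disturbance that includes the cancellation error. That error generally grows with the state. Bounding it on a large region requires data from that region, while going there safely requires the bound.

Adaptation alone does not resolve this difficulty. A scalar plant with one unknown coefficient multiplying a nonlinearity of order $|x|^b$ is globally stabilizable only for $b<4$ (Guo, 1997; Li & Xie, 2006). Further limits are known for several coefficients (Li et al., 2006) and for nonparametric uncertainty (Xie & Guo, 2000; Liu, 2026). These results let the plant start anywhere. An experimenter can instead start at rest and move outwards gradually.

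This is the idea of safe exploration (Berkenkamp et al., 2017; Ahmadi et al., 2023; Yang et al., 2026). The closest guarantee is that of Prajapat et al. (2025), who learn unknown dynamics without resets, with high probability under sub-Gaussian noise. Such noise can be averaged. A worst-case disturbance cannot, and it also influences *where* each sample is taken. Exact noise limits for experiments on scalar linear plants are given by Peregudin & Dinh (2026). To our knowledge, no criterion is known for unlimited safe enlargement under superlinear uncertainty and worst-case disturbances.

This paper gives such a criterion for plants whose nonlinearity and disturbance are matched. The contributions are as follows.

- For band-limited nonlinearities of growth $|x|^b$, the threshold is $b\kappa=\pi/2$ (Corollary 3.1). No dictionary is needed, and the order and number of inputs are arbitrary.
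- Below the threshold, and given sufficiently accurate local data, one trajectory makes the cancellation error bounded on any prescribed cube, by a constant independent of the cube (Theorem 3.2). This supplies the bound that the SMC design needs. Above the threshold, every causal experiment that keeps the state bounded fails (Theorem 3.3).
- For finite dictionaries built from polynomials, exponentials and sinusoids, the positive result holds at every growth rate under a sharp frequency condition (Theorem 3.2 and Proposition 3.2).

The threshold has a simple interpretation. The quasi-sliding band limits how accurately samples can be placed, so the nonlinearity is oversampled by the factor $\lambda=\pi/(2\kappa)$. At the edge of an explored region of radius $R$, the remaining uncertainty is roughly $R^{b/\lambda}$. The plant can be brought back if this is smaller than $R$.

Several ingredients have precedents. Band-limited models appear in adaptive control in Sanner & Slotine (1992). The constant $\pi/2$ comes from Beurling's sampling theorem (Beurling, 1966; Olevskii & Ulanovskii, 2012), of which Lemma 3.2 is a sequential version. Large values near the edge of a sampled region are familiar for polynomials (Coppersmith & Rivlin, 1992; Rakhmanov, 2007), and Lemma 3.3 is modelled on the constrained equilibrium problems of that theory. The lower bound uses Szegő's outer function. Counting refuted models is a standard set-membership argument (see Ho et al., 2021). The principle that an exploratory plan is informative whether or not it succeeds is used by Prajapat et al. (2025).

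Section 2 states the problem, Section 3 gives the design and its limits, Section 4 treats examples, and Section 5 concludes.

## 2 Problem description

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $Q_R=\{x:\|x\|\le R\}$. The *spectrum* of a function is the support of its distributional Fourier transform, normalized so that $e^{i\omega\cdot x}$ has spectrum $\{\omega\}$.

The plant is
$$x(k+1)=Ax(k)+B\,[u(k)+f(x(k))+Ew(k)], \tag{1}$$
with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and unknown $f:\mathbb R^n\to\mathbb R^m$.

**Assumption 2.1.** The matrices $A,B,E$ are known, $(A,B)$ is controllable, $B$ has rank $m$, and $\|w(k)\|\le\delta$ for a known $\delta>0$.

In the model of Lan et al. (2024) with disturbance matrix $BE$, the unactuated equations are noise-free, so rich data determine them exactly. System (1) covers the case where those equations are linear. Unknown linear terms in the actuated equations are included in $f$.

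For $\omega\ne0$, let $r$ be the least positive integer with $\omega^\top A^{r-1}B\neq0$, and set
$$\beta(\omega)=\delta\,\|\omega^\top A^{r-1}BE\|_1,\qquad \beta(0)=0. \tag{2}$$
This is the half-width of the narrowest band in which $\omega\cdot x$ can be held when $f$ is known.

Changes of coordinates and a linear feedback bring $(A,B)$ to the form of Brunovský (1970), without changing the band (2) of any linear function of the state. We work in this form. The state then consists of the entries $s_i(k-j)$, $0\le j<n_i$, where the $n_i$ are the controllability indices and the sliding variable $s=Nx\in\mathbb R^m$ obeys
$$s(k+1)=u(k)+f(x(k))+Ew(k). \tag{3}$$
Let $\mu=\max_i n_i$, and let $\Pi_j$ select the channels with $n_i>j$. We write $x=(x^0,\dots,x^{\mu-1})$, with $x^j(k)=\Pi_js(k-j)$. Finally, put
$$W=\{Ew:\|w\|\le\delta\},\qquad \bar\delta=\max_{d\in W}\|d\|,\qquad W_\eta=W+[-\eta,\eta]^m .$$

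Two classes of nonlinearities are considered.

- **Band-limited class.** Let $\Sigma=-\Sigma\subset\mathbb R^n$ be nonempty, compact and convex, and let $b>1$. The class $\mathcal B(\Sigma,b,M)$ consists of the continuous $f$ with spectrum in $\Sigma$ and $\|f(x)\|\le M(1+|x|)^b$. It includes sums of polynomials times sinusoids of unknown frequencies. Define
$$\kappa=\sup_{\omega\in\Sigma}\beta(\omega).$$
- **Dictionary class.** Let $\Lambda\subset\mathbb C^n$ be finite and closed under conjugation. Let $Z$ be a known real vector whose entries are finite sums of terms $P(x)e^{(\rho+i\omega)\cdot x}$, with $P$ a polynomial and $\rho+i\omega\in\Lambda$. Put $\mathcal D(Z,M)=\{\Theta Z:\|\Theta\|\le M\}$.

**Assumption 2.2.** The function $f$ lies in a known set $\mathcal F_0\subset\mathcal G+\mathcal L$. Here $\mathcal G$ is $\mathcal B(\Sigma,b,M)$ or $\mathcal D(Z,M)$, and $\mathcal L$ is the set of $M$-Lipschitz functions bounded by $M$.

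The set $\mathcal F_0$ incorporates any data already available, and $\mathcal L$ allows for bounded unmodelled terms. A function $g$ is *consistent* with sample $k$ if $s(k+1)-u(k)-g(x(k))\in W$. Let $\mathcal F_k$ consist of the members of $\mathcal F_0$ consistent with samples $0,\dots,k-1$, and define the uncertainty
$$\Delta_k(x)=\sup_{f_1,f_2\in\mathcal F_k}\|f_1(x)-f_2(x)\|.$$

**Definition 2.1.** The set $\mathcal F_0$ is *expandable* if for every $R$ there is a causal controller, called the experiment, with the following properties when started at $x(0)=0$.

1. The state is bounded for each $f\in\mathcal F_0$ and each admissible disturbance.
2. For each record that the experiment can produce, some causal controller keeps the state bounded from every initial state in $Q_R$, for each $f\in\mathcal F_0$ consistent with that record and each admissible disturbance.

The definition permits infinite records, arbitrary memory and nonuniform bounds. The impossibility result holds in this generality, while the construction achieves considerably more.

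## 3 Data-driven sliding mode control

The controller is
$$u(k)=-\hat f(x(k))+\Psi(s(k)),\qquad \|\Psi(s)\|\le q\|s\|,\quad 0\le q<1, \tag{4}$$
where $\hat f$ is any model consistent with the data. The reaching law of Lan et al. (2024) is an admissible $\Psi$, as is the deadbeat law $\Psi=0$. The data are collected under one of two conditions:
$$b\,\kappa<\pi/2\qquad\text{if }\mathcal G=\mathcal B(\Sigma,b,M), \tag{5a}$$
$$\beta(\omega-\omega')<\pi\ \text{ whenever }\rho+i\omega,\ \rho+i\omega'\in\Lambda\qquad\text{if }\mathcal G=\mathcal D(Z,M). \tag{5b}$$
Condition (5b) compares only exponents with the same real part. Assumption 2.1 holds throughout, and Assumption 2.2 holds in Sections 3.1–3.3.

### 3.1 Reachability of the sliding surface

Say that sample $k$ *$\eta$-refutes* $g$ if $s(k+1)-u(k)-g(x(k))\notin W_\eta$.

**Lemma 3.1.** *Fix $\eta>0$ and $R\ge1$. Let $k_1<\dots<k_J$ be times with $x(k_l)\in Q_R$. Suppose that $f_l\in\mathcal F_0$ is consistent with samples $k_1,\dots,k_{l-1}$ and is $\eta$-refuted by sample $k_l$. Then $J$ is bounded in terms of $\eta$, $R$ and $\mathcal G+\mathcal L$. In the band-limited case, $J=O(R^{\,n+(n+m)b})$.*

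**Proof.** On $Q_R$ the members of $\mathcal G+\mathcal L$ have a common bound and Lipschitz constant $\Gamma_R$. In the band-limited case $\Gamma_R=O(R^b)$, because every $g\in\mathcal G$ satisfies $g=g*\phi$ for a fixed Schwartz function $\phi$.

Write $x_l=x(k_l)$. For $l<l'$, consistency and refutation give
$$\eta<\|f_l(x_l)-f_{l'}(x_l)\|\le\|f_l(x_l)-f_{l'}(x_{l'})\|+\Gamma_R\|x_l-x_{l'}\|.$$
The points $(\Gamma_Rx_l,f_l(x_l))$ are therefore $\eta/2$-separated. They lie in a box with $n$ sides of length $2R\Gamma_R$ and $m$ sides of length $2\Gamma_R$, and a volume comparison finishes the proof. ∎

**Theorem 3.1.** *Suppose that a record gives $\Delta_T\le C_*$ on $Q_R$, where $(1-q)R\ge C_*+\bar\delta$. For any $\hat f\in\mathcal F_T$, the static law (4) makes $Q_R$ invariant, and every trajectory starting there satisfies*
$$\|s(k)\|\le q^k\|s(0)\|+\frac{C_*+\bar\delta}{1-q},\qquad \limsup_{k\to\infty}\|x(k)\|\le\frac{C_*+\bar\delta}{1-q}.$$
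*If $\hat f\in\mathcal F_T$ is reselected at each step to be consistent with the running trajectory as well, then also $\operatorname{dist}\big(s(k+1)-\Psi(s(k)),W\big)\to0$.*

**Proof.** For $x(k)\in Q_R$, (3) and (4) give $\|s(k+1)\|\le q\|s(k)\|+C_*+\bar\delta\le R$. The other entries of $x(k+1)$ are entries of $x(k)$. This proves invariance and both bounds.

With reselection, each time at which $s(k+1)-\Psi(s(k))\notin W_\eta$ is an $\eta$-refutation of the current model. By Lemma 3.1 there are finitely many such times, for every $\eta>0$. ∎

The last assertion recovers the quasi-sliding band of the known plant. It remains to obtain the bound $\Delta_T\le C_*$.

### 3.2 Experiment design

The blocks of a state are produced in the order $x^{\mu-1},\dots,x^0$, and each target may depend on where the earlier blocks landed. Given $\eta>0$ and target maps $c^j$, define the *landing set*
$$\mathcal T=\{x:\ x^j\in c^j(x^{j+1},\dots,x^{\mu-1})+\Pi_jW_\eta,\ \ 0\le j<\mu\},$$
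where $c^{\mu-1}$ is constant. A translate of a landing set is a landing set.

The experiment operates in the rounded cubes
$$\mathcal K_R=\{x:\ d_R(x)\le R\},\qquad d_R(x)=\operatorname{dist}(x,Q_R)=\Big(\sum_{l=1}^n(|x_l|-R)_+^2\Big)^{1/2}.$$
Note that $Q_R\subset\mathcal K_R\subset Q_{2R}$. The following proposition, proved in Section 3.3, says that a dangerous disagreement between two models can be detected strictly inside the safe region.

**Proposition 3.1.** *Under (5), there is $\eta>0$ such that every $H>0$ admits a constant $C_*$ with the following property. Let $R\ge C_*$, and let $g$ be a component of the difference of two members of $\mathcal G+\mathcal L$. Suppose that either*

- *(I) $|g(x^*)|>C_*$ at some $x^*\in Q_R$, or*
- *(II) $|g(x^*)|>R/2$ at some $x^*$ with $d_R(x^*)\le R+H$.*

*Then there is a landing set on which $|g|>H$ and $d_R\le R-H$.*

**Theorem 3.2.** *Under (5), there is a constant $C_*$, depending only on $A,B,E,\delta$ and the class $\mathcal G+\mathcal L$, with the following property. Suppose that*
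$$\Delta_0\le R_0/2\ \text{ on }Q_{2R_0}\quad\text{for some integer }R_0\ge C_*. \tag{6}$$
*Then there is a single causal experiment starting at $x(0)=0$ which, for every $f\in\mathcal F_0$, every admissible disturbance and every integer $R\ge R_0$, reaches a finite time $T_R$, recognizable from the data, such that*
$$\|x(k)\|\le2R\quad(k\le T_R),\qquad \Delta_{T_R}\le C_*\ \text{ on }Q_R .$$
*In the band-limited case, $T_R=O(R^{\,n+(n+m)b})$. In particular, $\mathcal F_0$ is expandable.*

**Proof.** Take $\eta$ from Proposition 3.1, and put
$$H_0=2\bar\delta+2\eta,\qquad H=\max\{\sqrt m\,(H_0+\bar\delta),\ 1+\sqrt n\}.$$
Take the corresponding $C_*$, enlarged so that $C_*\ge2H$.

*Stages.* The experiment runs through stages $R=R_0,R_0+1,\dots$. Stage $R$ starts with the state in $Q_R$ and $\Delta_k\le R/2$ on $\mathcal K_R$. For the first stage this follows from (6). The stage repeats the trial described below until
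$$\Delta_k\le C_*\ \text{on }Q_R,\qquad \Delta_k\le R/2\ \text{on }\mathcal K_{R+1}. \tag{7}$$
It then applies $u=-\hat f(x)$ once, with $\hat f\in\mathcal F_k$, and ends at time $T_R$. This last step keeps the state in $Q_R$, so the next stage can start.

*A trial.* Suppose that (7) fails at time $k_0$, with $x(k_0)\in Q_R$. We have $d_R\le R+1+\sqrt n$ on $\mathcal K_{R+1}$. Proposition 3.1 therefore gives a landing set $\mathcal T$ on which $\Delta_{k_0}>H$ and $d_R\le R-H$.

Fix $\hat f\in\mathcal F_{k_0}$. For $j=\mu-1,\dots,0$, perform these operations.

1. If $\Delta_{k_0}(x(k))>H_0$, leave the loop.
2. Apply $u(k)=-\hat f(x(k))+\Pi_j^\top c^j$, with $c^j$ evaluated at the blocks $y^{j+1},\dots,y^{\mu-1}$ already produced. Record $y^j=\Pi_js(k+1)$.
3. If this sample $\eta$-refutes $\hat f$, leave the loop.

After the loop, however it ends, apply $u=-\hat f(x)$ for $\mu$ return steps.

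*Safety.* We show by induction on time that the state stays in $\mathcal K_R$. Operation 2 misses its target by at most $H_0+\bar\delta\le R$ in each channel. A return step taken from $\mathcal K_R$ gives $\|s\|\le R/2+\bar\delta\le R$. Hence every entry of the state that exceeds $R$ in modulus is an entry of a recorded block, and each recorded entry occurs at most once in the state.

Let $y^j$ be the latest recorded block, if there is one. Each earlier block lies within $\Pi_{j'}W_\eta$ of its target $c^{j'}$, since the loop continued. Replace $y^j$ by its target, and complete the list with the subsequent targets. This gives a point $\bar x\in\mathcal T$, and
$$d_R(x(k))\le d_R(\bar x)+|y^j-c^j|\le R-H+\sqrt m\,(H_0+\bar\delta)\le R .$$
This completes the induction. After the return steps the state is again in $Q_R$.

*Progress.* Every trial $\eta$-refutes some member of $\mathcal F_{k_0}$. This is immediate if the loop is left in operation 3. Otherwise it is left in operation 1, or it is completed with the state in $\mathcal T$. In both cases the first return step takes a sample at a state where $\Delta_{k_0}>H_0$. The diameter of $W_\eta$ in the maximum norm is $H_0$, so the residuals of the members of $\mathcal F_{k_0}$ cannot all lie in $W_\eta$.

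Apply Lemma 3.1 on $Q_{2R}$, with one refutation from each trial. It bounds the total number of trials up to stage $R$. Each trial takes at most $2\mu$ steps, which gives the assertions about $T_R$.

For expandability, take $R\ge C_*+\bar\delta$, switch at time $T_R$ to (4) with $\Psi=0$, and apply Theorem 3.1. ∎

If the experiment is continued forever, every model consistent with the whole record satisfies $\|f-\hat f\|\le C_*$ on $\mathbb R^n$. In that limit, the static law (4) gives global ultimate boundedness.

Condition (6) involves only one cube. For example, it holds if $R_0\ge4\bar\delta+4$ and every point of $Q_{2R_0}$ is within $1/\Gamma_{2R_0}$ of an initial sample.

### 3.3 Detecting model errors from inside the safe region

We use two classical facts.

- If a real function $F$ has spectrum in $[-\tau,\tau]$ and $|F|\le1$, then $F'^2+\tau^2F^2\le\tau^2$ (Boas, 1954, Section 11.4). Hence $\arccos F$ is $\tau$-Lipschitz.
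- Let $S$ be compact, convex and symmetric, with support function $h_S(y)=\max_{\omega\in S}\omega\cdot y$. An entire function with $|F(x+iy)|\le Ce^{h_S(y)}$ has spectrum in $S$ (Hörmander, 1983, Theorem 7.3.1).

A *window* is a real Schwartz function $\psi$ with compact spectrum and $|\psi|\le1=\psi(0)$. Windows exist with spectrum in any neighbourhood of zero.

Split $\omega$ into blocks in the same way as $x$, and let $V_j=\{\omega:\omega^0=\dots=\omega^{j-1}=0\}$. Define
$$\beta_\eta(\omega)=\max_j\ \mathbf 1_{V_j}(\omega)\,h_{\Pi_jW_\eta}(\omega^j).$$
Since $\omega^\top A^jB=(\omega^j)^\top\Pi_j$, we have $\beta\le\beta_\eta\le\beta+\eta\|\omega\|_1$. The sets $V_j$ are closed, so $\beta_\eta$ is upper semicontinuous. Thus, if $\beta_\eta<\pi$ on a compact set, then $\beta_\eta\le\tau$ on a neighbourhood of it for some $\tau<\pi$.

**Lemma 3.2.** *Let $g\not\equiv0$ be bounded and continuous, possibly complex-valued, with compact spectrum $S$. If $\beta_\eta<\pi$ on $S-S$, then $\inf_{\mathcal T}|g|>0$ for some bounded landing set $\mathcal T$.*

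**Proof.** Multiply $g$ by a translated window with small spectrum, and let $P_0$ be the squared modulus of the product. We can arrange that $P_0$ is a nonzero Schwartz function, that $P_0\le|g|^2$, and that $\beta_\eta\le\tau<\pi$ on its spectrum $S'$. Define the marginals
$$P_j(x^j,\dots,x^{\mu-1})=\int P_0\,dx^0\cdots dx^{j-1}.$$
Then $P_\mu$ is a positive constant. For $j<\mu$, the function $P_j$ is Schwartz, with spectrum in $S'\cap V_j$.

Suppose that targets have been chosen for the blocks above $j$ so that $P_{j+1}\ge a_{j+1}>0$ for all outcomes. For each outcome, let $c^j$ maximize $P_j(\cdot,x^{j+1},\dots,x^{\mu-1})$, and call the maximum $a$. Rapid decay gives, uniformly over the outcomes,
$$a_{j+1}\le\int\min\{a,\ C(1+|x^j|)^{-m-1}\}\,dx^j .$$
Hence $a\ge a'>0$, with $a'$ independent of the outcome.

For $d\in\Pi_jW_\eta$, put $F(t)=2P_j(c^j+td,x^{j+1},\dots,x^{\mu-1})/a-1$. This function has spectrum in $[-\tau,\tau]$ and satisfies $|F|\le1=F(0)$. Therefore $F(1)\ge\cos\tau$, and every outcome of block $j$ satisfies
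$$P_j\ge a_j:=a'\cos^2(\tau/2)>0 .$$
Downward induction gives $P_0\ge a_0>0$ on $\mathcal T$. The set $\mathcal T$ is bounded because $P_0$ vanishes at infinity. ∎

The next lemma provides the comparison function that determines the sharp exponent.

**Lemma 3.3.** *Let $\lambda>1$ and $1/\lambda<\gamma<1$. There are $c>0$ and a harmonic function $U(t,y)$ on $y>0$, bounded together with each of its derivatives, whose boundary values $U(t)=U(t,0)$ and $V(t)=\partial_yU(t,0)$ satisfy*
$$U\ge c,\qquad U(0)<\gamma,\qquad V\le\lambda-1,$$
$$t\ge-c\ \Longrightarrow\ U(t)>1\ \text{ or }\ V(t)\le-1-c. \tag{8}$$

**Proof.** Choose $\lambda_0\in(1/\gamma,\lambda)$, and put $\alpha=\pi/\lambda_0\in(0,\pi)$. The map
$$z=\frac{\alpha}{\pi\sin\alpha}\Big(\cos\alpha-\frac{\zeta+\zeta^{-1}}2\Big)$$
takes the upper half of the unit disc conformally onto the upper half-plane. With $z=t+iy$, define
$$\Phi=\frac{\log(1-\zeta e^{i\alpha})-\log(1-\zeta e^{-i\alpha})}{\alpha},\qquad U_0=\operatorname{Re}(z\Phi)+\frac{\arg\zeta}{\pi}.$$
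The function $U_0$ is bounded, harmonic and continuous up to the real axis. Differentiation gives $z\,d\Phi/d\zeta=i/(\pi\zeta)$. Hence $z\Phi+(\pi i)^{-1}\log\zeta$ has $z$-derivative $\Phi$, and
$$\partial_tU_0=\operatorname{Re}\Phi\ge0,\qquad \partial_yU_0=-\operatorname{Im}\Phi .$$

The points $\zeta=1,e^{i\alpha},-1$ map to $t_-<0<t_+$, respectively. Since $\operatorname{Re}\Phi=0$ for real $\zeta$, the boundary function $U_0(t)$ increases from $0$ on $(-\infty,t_-]$ to $1$ on $[t_+,\infty)$, with $U_0(0)=1/\lambda_0$.

At $\zeta=e^{i\theta}$, the function $-\operatorname{Im}\Phi$ equals $\lambda_0-1$ for $|\theta|<\alpha$, and equals $-1$ for $\alpha<\theta<2\pi-\alpha$. It is bounded and harmonic in the disc. Consequently $-1\le\partial_yU_0\le\lambda_0-1$ everywhere, and $\partial_yU_0=-1$ on $(0,t_+)$.

Choose $\varepsilon>0$ such that $(1+\varepsilon)(\lambda_0-1)\le\lambda-1$ and $\varepsilon+(1+\varepsilon)/\lambda_0<\gamma$. For $0<c\le\varepsilon$, let $\chi$ be a smooth probability density supported in $[2c,3c]$, and set
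$$U(t,y)=\varepsilon+(1+\varepsilon)\int U_0(t+t',y)\chi(t')\,dt' .$$
All derivatives of $U$ are bounded, because $U_0$ and $\partial_yU_0$ are bounded and $\partial_y^2U=-\partial_t^2U$. Clearly $U\ge c$ and $V\le\lambda-1$, and $U(0)<\gamma$ for small $c$.

If $-c\le t<t_+-3c$, then $V(t)=-1-\varepsilon$. If $t\ge t_+-3c$, then $U(t)\ge\varepsilon+(1+\varepsilon)U_0(t_+-c)$, which exceeds $1$ for small $c$. This proves (8). ∎

**Proof of Proposition 3.1.** The value of $\eta$ is specified below for each class. If no constant $C_*$ works, there is a sequence of counterexamples with $R\to\infty$ and $|g(x^*)|\to\infty$. We may assume that all are of type (I) or all are of type (II). The sequence index is suppressed.

The part of $g$ that comes from $\mathcal L$ is bounded by $2M$. Discard it, so that in case (II) we still have $|g(x^*)|\ge R/3$. It suffices to find, along a subsequence, landing sets $\mathcal T\subset\{d_R\le R-H\}$ with $\inf_{\mathcal T}|g|\to\infty$. Let $p$ be the point of $Q_R$ nearest to $x^*$.

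*Band-limited class.* By (5a), we can choose $0<\gamma<1/b$ and $\lambda>1/\gamma$ with $2\lambda\kappa<\pi$. Choose $\eta$ so that $\beta_\eta<\pi$ on $2\lambda\Sigma$. Let $S$ be the sum of $\Sigma$ and a closed ball so small that $\beta_\eta<\pi$ on $2\lambda S$. Take a window $\psi$ with spectrum in that ball.

*Step 1: localization.* The Schwartz function $G(x)=g(x^*+x)\psi(x)$ has spectrum in $S$. Since $|x^*|=O(R)$,
$$|G(x)|\le C_1R^b(1+|x|)^{-3b}. \tag{9}$$
Put $L=\log(C_1R^b)$. Choose $\nu\in\partial S$ in the direction of $x^*-p$, or arbitrarily if $x^*=p$. Let $U=V=0$ in case (I), and take $U,V$ from Lemma 3.3 in case (II). Let $x_R$ maximize
$$\log|G(x)|-L\,U(\nu\cdot x/L),\qquad x\in\mathbb R^n .$$
Denote the maximum by $m_R$, and put $t_R=\nu\cdot x_R/L$.

In case (I), $|G(x_R)|\ge|G(0)|\to\infty$. In case (II), $\log|G(0)|\ge\gamma L$ for large $R$, because $b\gamma<1$. Thus $m_R>0$, and
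$$cL\le L\,U(t_R)<\log|G(x_R)|\le L. \tag{10}$$
In both cases $|G(x_R)|\to\infty$, so (9) gives $|x_R|=O(R^{1/3})$.

*Step 2: a limit function.* By Fourier inversion, $G$ is entire and $|G(x+iy)|\le C_Ge^{h_S(y)}$. For fixed $x,y\in\mathbb R^n$, consider
$$\zeta\mapsto\log|G(x+\zeta y)|-h_S(y)\operatorname{Im}\zeta-L\,U\Big(\frac{\nu\cdot x+(\nu\cdot y)\operatorname{Re}\zeta}{L},\ \frac{|\nu\cdot y|\operatorname{Im}\zeta}{L}\Big).$$
This function is subharmonic and bounded above in the upper half-plane, and it is at most $m_R$ on the real axis. By the maximum principle, it is at most $m_R$ at $\zeta=i$.

Apply this with $x_R+x$ in place of $x$, and expand $U$ at $(t_R,0)$. The functions $F_R(z)=G(x_R+z)/G(x_R)$ satisfy
$$\log|F_R(x+iy)|\le U'(t_R)\,\nu\cdot x+V(t_R)\,|\nu\cdot y|+h_S(y)+\frac{C(|x|^2+|y|^2)}{L}.$$
By compactness and Montel's theorem, we can pass to a subsequence along which $\nu\to\bar\nu\in\partial S$, $U'(t_R)\to a$, $V(t_R)\to v$, and $F_R\to F$ locally uniformly. The entire function $\tilde F(z)=e^{-a\bar\nu\cdot z}F(z)$ satisfies
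$$\tilde F(0)=1,\qquad \log|\tilde F(x+iy)|\le h_S(y)+v\,|\bar\nu\cdot y|. \tag{11}$$

*Step 3: the maximizer lies on the inner side.* Choose a supporting direction $y$ with $\bar\nu\cdot y=h_S(y)>0$. If $v<-1$, then by (11) the entire function $\zeta\mapsto\tilde F(\zeta y)$ is bounded and tends to zero along the imaginary axis. By Liouville's theorem, this contradicts $\tilde F(0)=1$. Hence $v\ge-1$.

In case (II), (10) gives $U(t_R)<1$. Together with $v\ge-1$ and (8), this yields
$$\nu\cdot x_R<-cL\quad\text{for large }R. \tag{12}$$

*Step 4: the landing set.* We have $v\le\lambda-1$ and $|\bar\nu\cdot y|\le h_S(y)$ for all $y$. By (11), $\tilde F$ is bounded on $\mathbb R^n$ and has spectrum in $\lambda S$. Lemma 3.2 gives a bounded landing set $\mathcal T_0$ on which $|\tilde F|$, and hence $|F|$, is bounded away from zero.

Put $\mathcal T=x^*+x_R+\mathcal T_0$. Local uniform convergence and $|\psi|\le1$ give
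$$\inf_{\mathcal T}|g|\ge|G(x_R)|\inf_{\mathcal T_0}|F_R|\to\infty .$$

Every point of $\mathcal T$ has the form $x^*+d$ with $|d|=O(R^{1/3})$. If $|x^*-p|\le R/2$, which includes case (I), then $d_R\le R-H$ on $\mathcal T$ for large $R$. Otherwise (12) applies, and for some $c'>0$,
$$d_R(x^*+d)\le|x^*-p|+\frac{\nu\cdot d}{|\nu|}+\frac{|d|^2}{2|x^*-p|}\le R+H-c'L+O(1).$$
This is at most $R-H$ for large $R$, as required.

*Dictionary class.* Choose $\eta$ so that (5b) holds with $\beta_\eta$ in place of $\beta$. Let $\mathcal V$ be the space of complex exponential polynomials with exponents in $\Lambda$ and degrees at most the largest degree in $Z$. It is finite-dimensional and translation invariant. Fix a norm on it.

Write a nonzero element as $g=\sum_lP_l(x)e^{(\rho_l+i\omega_l)\cdot x}$, with distinct exponents and nonzero $P_l$. Choose $y\in\mathbb R^n$ that separates the distinct $\rho_l$ and at which no leading form of a $P_l$ vanishes. Let $\rho$ maximize $\rho_l\cdot y$, and let $d$ be the largest degree among the terms with real part $\rho$.

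Along a suitable sequence $t\to\infty$, the functions $t^{-d}e^{-t\rho\cdot y}g(x+ty)$ converge locally uniformly to $e^{\rho\cdot x}$ times a nonzero trigonometric polynomial. By (5b), Lemma 3.2 applies to that polynomial. After translation, $|g|$ is bounded away from zero on some bounded landing set.

The same landing set works for all elements of $\mathcal V$ near $g$. Compactness of the unit sphere therefore gives $a_0,r_0>0$ such that every $g\in\mathcal V$ satisfies $|g|\ge a_0\|g\|_{\mathcal V}$ on some landing set in $\{|x|\le r_0\}$.

Return to the sequence of counterexamples. Choose $x'$ on the segment from $p$ to $x^*$ with $|x'-p|\le R-H-r_0$ and $|x'-x^*|\le2H+r_0$. Finite dimensionality gives $|g(x^*)|\le C\|g(x'+\cdot)\|_{\mathcal V}$, with $C$ independent of $R$. Applying the preceding paragraph to $g(x'+\cdot)$ gives a landing set in $\{d_R\le R-H\}$ on which $|g|\ge a_0|g(x^*)|/C\to\infty$. ∎

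### 3.4 Impossibility above the threshold

Above the threshold, the disturbance can hold all samples on a family of parallel hyperplanes. A model error can then be almost zero on every visited hyperplane and destructive on the next one.

**Theorem 3.3.** *Let $b>1$ and $b\kappa>\pi/2$. Suppose that $\mathcal F_0\supset f_0+\mathcal B(\Sigma,b,\varepsilon)$ for some function $f_0$ and some $\varepsilon>0$. Then $\mathcal F_0$ is not expandable.*

*More precisely, there is a state $x^\sharp$ such that every experiment satisfying part 1 of Definition 2.1 can produce a record with the following property. Every causal controller, even one that knows the entire record, has an unbounded trajectory from $x^\sharp$ for some admissible disturbance and some $f\in\mathcal F_0$ consistent with the record.*

**Proof.** Choose $\omega\in\Sigma$ with $b\beta(\omega)>\pi/2$, and write $\beta=\beta(\omega)$. Choose $\ell_1,\ell$ and $\vartheta>0$ such that
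$$\pi/b<\ell_1<\ell<\min\{2\beta,\pi\},\qquad b\ell_1/\pi-\vartheta>1 .$$

*Step 1: hidden model errors.* For every $\sigma\in\ell\mathbb Z$ of large modulus, we construct a real function $G_\sigma$ with spectrum in $[-1,1]$ such that
$$|G_\sigma(t)|\le C|\sigma|^{-\vartheta}(1+|t|)^b\qquad(t\in\mathbb R), \tag{13a}$$
$$|G_\sigma(t)|\le|\sigma|^{-\vartheta}\qquad(t\in\ell\mathbb Z,\ |t|<|\sigma|), \tag{13b}$$
$$G_\sigma(\sigma)\ge2|\sigma|+\ell . \tag{13c}$$
By reflection, it suffices to treat $\sigma>0$.

Let $a(\theta)=\sigma^{b-\vartheta}$ for $|\theta|<\ell_1$, and $a(\theta)=\sigma^{-\vartheta}$ elsewhere in $[-\pi,\pi]$. The outer function
$$\phi(z)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\log a(\theta)\,d\theta\Big)$$
is bounded and analytic in the disc, with boundary modulus $a$ almost everywhere (Hoffman, 1962). It satisfies $\phi(0)=\sigma^{b\ell_1/\pi-\vartheta}$. Put
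$$G(t)=\operatorname{Re}\frac1{2\pi}\int_{-\ell_1}^{\ell_1}\phi(e^{i\theta})e^{-it\theta}\,d\theta .$$
With the integral extended to the whole circle, this expression is zero at negative integers and equals $\phi(0)$ at $t=0$. The omitted arc contributes at most $\sigma^{-\vartheta}$. Hence $|G|\le\sigma^{-\vartheta}$ at negative integers and $G(0)\ge\phi(0)-1$. Also $|G|\le\sigma^{b-\vartheta}$ everywhere.

Take a window $\psi$ with spectrum in $[-1+\ell_1/\ell,\ 1-\ell_1/\ell]$, and set
$$G_\sigma(t)=G\big((t-\sigma)/\ell\big)\,\psi(t-\sigma).$$
Property (13b) is immediate, and (13c) holds for large $\sigma$. Property (13a) follows from $\sigma\le(1+|t|)(1+|t-\sigma|)$ and the decay of $\psi$.

*Step 2: the adversary.* Let $r$ be as in (2). There is a vector $e$ with $\omega^\top A^{r-1}Be=1$ and $te\in W$ for $|t|\le\beta$. Write $\sigma(k)=\omega\cdot x(k)$. If $f(x(k))-f_0(x(k))+Ew(k)=p(k)e$ for a scalar $p(k)$, then
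$$\sigma(k+r)=c(k)+p(k), \tag{14}$$
where $c(k)=\omega^\top A^rx(k)+\omega^\top A^{r-1}B[u(k)+f_0(x(k))]$.

Fix a large positive $\sigma_0\in\ell\mathbb Z$. Consider any causal controller and any initial state for which $\sigma(0),\dots,\sigma(r-1)\in\ell\mathbb Z$. Let $k_1$ be the first time with $|\sigma(k)|\ge\sigma_0$. Given $k_l$, put $\sigma_l=\sigma(k_l)$, and let $k_{l+1}$ be the first time with $|\sigma(k)|\ge2|\sigma_l|$. Generate the trajectory recursively by
$$p(k)=\sum_{l:\,k_l\le k}\alpha_lG_{\sigma_l}(\sigma(k))+\xi(k).$$
At time $k=k_l$, the sign $\alpha_l\in\{-1,1\}$ is chosen to agree with that of $c(k)+\sum_{i<l}\alpha_iG_{\sigma_i}(\sigma(k))$. At every time, $\xi(k)\in[-\ell/2,\ell/2]$ is then chosen so that $\sigma(k+r)\in\ell\mathbb Z$.

By (13c) and (14), $|\sigma(k_l+r)|\ge2|\sigma_l|$. Thus, if $k_1$ is finite, every $k_l$ is finite and the trajectory is unbounded.

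*Step 3: admissibility.* The trajectory is generated by the single plant and the disturbance
$$f(x)=f_0(x)+e\sum_{l\ge1}\alpha_lG_{\sigma_l}(\omega\cdot x),\qquad Ew(k)=e\Big[\xi(k)-\sum_{l:\,k_l>k}\alpha_lG_{\sigma_l}(\sigma(k))\Big]. \tag{15}$$
We have $\sum_{l\ge1}|\sigma_l|^{-\vartheta}\le\sigma_0^{-\vartheta}/(1-2^{-\vartheta})$. By (13a), the series for $f-f_0$ converges in the weighted supremum norm, and its spectrum lies in the segment $[-\omega,\omega]\subset\Sigma$. For large $\sigma_0$ it belongs to $\mathcal B(\Sigma,b,\varepsilon)$.

For $k<k_l$, the value $\sigma(k)$ is a lattice point with $|\sigma(k)|<|\sigma_l|$. By (13b), the bracket in (15) has modulus at most $\ell/2+\sum_l|\sigma_l|^{-\vartheta}$, which is below $\beta$ for large $\sigma_0$. The disturbance is therefore admissible. The choice of $\sigma_0$ does not depend on the controller.

*Step 4: conclusion.* Apply the construction to the experiment, with $x(0)=0$. Boundedness forces $k_1=\infty$. The resulting record is generated by $f_0$ with disturbance $e\xi(k)$, and it satisfies $\sigma(k)\in\ell\mathbb Z\cap(-\sigma_0,\sigma_0)$ for all $k$. By the estimate in Step 3, every plant of the form (15) is consistent with this entire record.

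Now apply the construction to any controller designed from the record, starting at $x^\sharp=\sigma_0Be$. Here $\sigma(j)=0$ for $j<r-1$ and $\sigma(r-1)=\sigma_0$. Hence $k_1$ is finite, and the trajectory is unbounded. ∎

Theorems 3.2 and 3.3 together give the threshold.

**Corollary 3.1.** *Let $b>1$ and $\mathcal F_0=f_0+\mathcal B(\Sigma,b,\varepsilon)$, with $f_0$ known. If $b\kappa<\pi/2$, then $\mathcal F_0$ is expandable for all sufficiently small $\varepsilon>0$. If $b\kappa>\pi/2$, it is expandable for no $\varepsilon>0$.*

**Proof.** Cancel $f_0$ through the input. Below the threshold, take $C_*$ from Theorem 3.2 for $M=1$, and fix an integer $R_0\ge C_*$. Condition (6) then holds for small $\varepsilon\le1$. The second assertion is Theorem 3.3. ∎

More initial data do not generally remove the obstruction. Suppose that $E$ has full row rank, and that a finite record is generated by $f_0\in\mathcal B(\Sigma,b,M')$ with $M'<M$ and $\|w\|<\delta$. The consistent members of $\mathcal B(\Sigma,b,M)$ then contain $f_0+\mathcal B(\Sigma,b,\varepsilon)$ for some $\varepsilon>0$.

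The dictionary condition is also sharp, including at equality.

**Proposition 3.2.** *If $\Lambda$ violates (5b), there is a scalar dictionary $Z$ with exponents in $\Lambda$ such that the following holds for $\mathcal F_0=\mathcal D(Z,\varepsilon)$ and every $\varepsilon>0$. Every experiment starting at $x(0)=0$ can produce a record with $\mathcal F_k=\mathcal F_0$ for all $k$. For large $R$, no controller makes $Q_R$ invariant for all members of $\mathcal F_0$.*

**Proof.** Let $\rho+i\omega$ and $\rho+i\omega'$ violate (5b), and take
$$Z(x)=|x|^2e^{\rho\cdot x}\big[\sin(\omega\cdot x)-\sin(\omega'\cdot x)\big].$$
Let $f=0$. Since $\beta(\omega-\omega')\ge\pi$, rounding as in (14) keeps $(\omega-\omega')\cdot x(k)$ in $2\pi\mathbb Z$. Then $Z(x(k))=0$ for all $k$, and no model is eliminated.

Choose $y$ with $\rho\cdot y\ge0$ and $\omega\cdot y\ne\omega'\cdot y$. Along $x=ty$, the bracket is a nonzero almost periodic function, so $\max_{Q_R}|Z|\ge cR^2$ for large $R$. At a maximizing state, the possible values of $s(k+1)$ differ by more than $2R$ once $R$ is large. ∎

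## 4 Examples

**Example 1.** Consider $x(k+1)=f(x(k))+u(k)+w(k)$ with $\Sigma=[-\tau,\tau]$. Then $\kappa=\tau\delta$, and the threshold is
$$b\,\tau\,\delta=\pi/2 .$$
Unlike the exponent $4$ of global adaptive stabilization, the critical exponent depends on the disturbance amplitude. It is arbitrarily large when $\tau\delta$ is small, although the uncertainty is infinite-dimensional.

**Example 2.** Consider the discretized mechanical plant
$$x_1(k+1)=x_1(k)+t_sx_2(k),\qquad x_2(k+1)=x_2(k)+t_s[u(k)+f(x(k))+w(k)].$$
By (2), $\beta(\omega)=\delta t_s|\omega_2|$ if $\omega_2\ne0$, and $\beta(\omega)=\delta t_s^2|\omega_1|$ otherwise. For position bandwidth $\tau_1$ and velocity bandwidth $\tau_2$, the threshold is
$$b\,\delta\max\{t_s^2\tau_1,\ t_s\tau_2\}=\pi/2 .$$
This determines a critical value of $t_s$.

Both plants simulated by Lan et al. (2024) have this form. For the cart–spring system, the dictionary $(x_1,x_2,x_1e^{-x_1})$ has only real exponents. For the pendulum, the sine term belongs to $\mathcal L$ and the rest is linear. In both cases (5b) holds at every disturbance level. Theorem 3.2 therefore applies whenever the initial data satisfy (6), with $C_*$ depending on $\delta$.

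**Example 3.** Derivative bounds cannot replace the bandwidth bound. Let $E\ne0$ and $b>1$, and let $\mathcal F_0$ consist of the analytic functions with
$$\|\partial^\alpha f(x)\|\le\varepsilon\,\alpha!\,(1+|x|)^b\quad\text{for all multi-indices }\alpha .$$
For every $\Sigma$, the identity $f=f*\phi$ from Lemma 3.1 and Cauchy's estimates show that $\mathcal F_0$ contains $\mathcal B(\Sigma,b,\varepsilon')$ for some $\varepsilon'>0$. Taking $\Sigma$ large in Theorem 3.3 shows that $\mathcal F_0$ is not expandable, however small $\varepsilon$ and $\delta$ are.

## 5 Conclusion

For matched band-limited nonlinearities of growth $|x|^b$, the threshold for turning accurate local data into a semiglobal sliding mode controller is $b\kappa=\pi/2$. Below it, one trajectory of polynomial length gives a cancellation error bounded independently of the radius. Above it, no causal experiment that keeps the state bounded succeeds. With a finite dictionary of exponential polynomials, only the frequency condition (5b) remains.

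The case $b\kappa=\pi/2$ is not settled here. The constant $C_*$ comes from a compactness argument, and the polynomial bound counts samples rather than computation. Efficient implementation, measurement noise and unmatched uncertainty remain open.
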